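\documentclass{article}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cS}{\mathcal S}

\title{Fluctuations of the risk curve for $l_1$ penalized interpolation:
one Berry--Esseen formula from the overfitting peak to extreme overparametrization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The limiting generalization error of $l_1$ penalized interpolation with a Gaussian design is given by two scalar equations, which Mitra derived by the cavity method and Li and Wei proved for fixed positive noise. We show that these equations, together with one explicit variance, determine the whole distribution of the error at finite size. With $m$ measurements and $p>m$ parameters, our formula for the distribution function is accurate to $(\log p)^C/\sqrt{\min(m,p-m)}$. The constant $C$ is absolute, and there is no assumption on the signal or the noise level. One formula therefore covers the flank of the overfitting peak, the proportional regime, superpolynomial overparametrization, and the exact recovery transition, where the error is not Gaussian. We deduce central limit theorems in the first three regimes. Near the transition we obtain a random equation of state that includes noise and omitted parameters. It proves the predicted critical exponents $2$ and $2/3$, with their constants and their finite-size rounding.
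\end{abstract}

\section{Introduction}

Regression models are often fitted with more parameters $p$ than measurements $m$, until the training error vanishes. The generalization error (GE) of such a fit, plotted against $\mu=p/m$, has a peak at $\mu=1$ and can fall again beyond it \cite{belkin,hastie}. What happens past the peak depends on the penalty. For the $l_1$ penalty, Mitra \cite{mitra} used the cavity method to compute the limiting curve in a model called Misparametrized Sparse Regression (MiSpaR). The curve has a pole at $\mu=1$ and, for sparse signals, a long stretch of good generalization. Without noise it can vanish on an interval whose ends carry critical exponents. The simulations in \cite{mitra} also show that a single data set scatters widely about the curve. We determine the law of this scatter in all these regimes at once.

Rigorous work has treated the regimes separately. For fixed $\mu>1$ and fixed positive noise, Li and Wei \cite{liwei} proved that the error converges to the solution of the scalar equations. For $\mu\to\infty$ and sparse signals, Wang, Donhauser and Yang \cite{wdy} found the excess error with relative accuracy $O((\log\mu)^{-1/2})$, and Kur and Pathak \cite{kurpathak} improved this to $O(1/\log\mu)$. Without noise, the location and width of the recovery transition are known \cite{dt,almt}, and so is an exact formula for the recovery probability \cite{stojnic}. Goldstein, Nourdin and Peccati \cite{gnp} proved that this probability has a Gaussian profile; see \cite{kabluchko} for recent limit theorems for the underlying intrinsic volumes. These noiseless results concern the event that the error is zero. The size of the error near the transition was predicted by mean field arguments in \cite{rms,mitra}.

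\subsection{Summary of Results}
Write $\nu=\min(m,p-m)$.
\begin{enumerate}
\item We approximate the distribution function of the error to within $(\log p)^C/\sqrt\nu$, for every signal and every noise level, including zero (Theorem~\ref{main}). This is the main result, and the others follow from it.
\item For fixed $\mu>1$ and positive noise, the law of large numbers of \cite{liwei} becomes a central limit theorem with rate $m^{-1/2}$ up to logarithms (Corollary~\ref{clt}).
\item To the right of the peak, the ratio of the error to the noise variance is centred at $(\mu-1)^{-1}+\pi/2+O(\mu-1)$, with Gaussian relative fluctuations of variance $2/(p-m)$. For $\mu\to\infty$ and sparse signals, the excess error has Gaussian relative fluctuations of variance $3/m$. This replaces the logarithmic accuracy of \cite{wdy,kurpathak} by the exact scale (Corollary~\ref{ends}).
\item Near the recovery transition the error solves a random equation, which is a cubic for Gaussian coefficients (Theorem~\ref{crit}). The exponents $2$ and $2/3$ of \cite{mitra} follow. At critical undersampling with $n$ generative parameters, omitting a single one raises GE from order $n^{-1}$ to order $n^{-2/3}$.
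\end{enumerate}
We treat Gaussian designs in the interpolating limit, one value of $p$ at a time. The results require $\nu$ to exceed a power of $\log p$, and we have not optimized that power.

\section{Model: Misparametrized Sparse Regression at Finite Size}

\subsection{Generative Model}
As in \cite{mitra}, the measurements are $y_i=\sum_{j\le n}x_{ij}\beta_j+\sigma z_i$ for $i\le m$, with independent
\[
x_{ij}\sim N(0,1/n),\qquad z_i\sim N(0,1),\qquad \beta_j\sim(1-\rho)\delta_0+\rho\pi .
\]
Here $0<\rho<1$, and the distribution $\pi$ has second moment one and all moments finite. Put $\alpha=m/n$ and $\mu=p/m$.

\subsection{Inference Model}
The fit uses the first $p$ columns. If $p>n$, independent columns with $\beta_j=0$ are appended. For $p\le m$ the limit of vanishing penalty is ordinary least squares, so we take $p>m$.

Condition on the coefficients and multiply the data by $\sqrt n$. The noise and the omitted columns merge into one unobserved Gaussian column, with coefficient
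\[
\beta_0=\sqrt n\,\sigma_e,\qquad \sigma_e^2=\sigma^2+\frac1n\sum_{p<j\le n}\beta_j^2 .
\]
With $X_0,\dots,X_p$ independent $N(0,I_m)$, the problem becomes
\begin{equation}\label{model}
Y=\sum_{j=0}^p\beta_jX_j,\qquad
\hat\beta=\operatorname*{argmin}_{b\in\R^p}\Big\{|b|_1:\sum_{j=1}^pb_jX_j=Y\Big\},\qquad
\hat s^2=\frac{\beta_0^2+\sum_{j=1}^p(\hat\beta_j-\beta_j)^2}{m}.
\end{equation}
The normalized test error of one draw is $\alpha\hat s^2/(\sigma^2+\rho)$, and GE is its expectation.

Unless MiSpaR is named, we study \eqref{model} with \emph{arbitrary deterministic} $\beta_0\ge0$ and $\beta_1,\dots,\beta_p$. We write $|\cdot|$ for the Euclidean norm, $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $L=\log p$.

\section{Risk Curves and Their Fluctuations}

\subsection{$l_1$ Risk Distribution: Formulae}

The answer is expressed through independent scalar ``sites''. Fix $s,\tau>0$, let $g_0,\dots,g_p$ be independent standard normals, and put $b_j=\beta_j/s$. For $j\ge1$ define
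\[
v_j=\max\{-\tau,\min(\tau,b_j+g_j)\},\qquad I_j=\one\{|b_j+g_j|>\tau\}.
\]
Put $v_0=b_0+g_0$ and $I_0=0$, and let $u_j=g_j-v_j$ for all $j$. For $j\ge1$, $u_j$ is the error of soft thresholding $b_j+g_j$ at level $\tau$. Call site $j$ \emph{active} if $I_j=1$. Define
\[
N=\sum_{j=0}^pI_j,\qquad H=\sum_{j=0}^pu_jv_j,\qquad Q=\sum_{j=0}^pu_j^2,\qquad
\Lambda=\tau\sum_{j=1}^p\big[\varphi(\tau-b_j)+\varphi(\tau+b_j)\big].
\]
A bar denotes expectation over $g$. As $\tau$ increases, $\bar N$ decreases strictly from $p$ to $0$, so there is a unique $\tau(s)$ with $\bar N=m$. At $(s,\tau(s))$ set
\begin{equation}\label{defs}
\begin{gathered}
h(s)=m-\bar Q,\qquad D(s)=sh'(s),\qquad \kappa(s)=\tau^2m/\Lambda,\\
V(s)=\Var\Big[(2\kappa-1)N-H+\frac{D}{2m}(Q+H-N)\Big].
\end{gathered}
\end{equation}
These quantities involve only one-dimensional Gaussian integrals. Averaged over the MiSpaR prior, the equations $\bar N=m$ and $h(s)=0$ are Eqs.~(4)--(8) of \cite{mitra} in the interpolating limit, with $\sigma_\xi=s$.

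\begin{theorem}\label{main}
There are absolute constants $C>C_1>0$ and $c>0$ with the following property. Let $p\ge3$ and $\nu=\min(m,p-m)\ge L^C$. Then for all $\beta_0\ge0$, all $\beta_1,\dots,\beta_p$ and all $s>0$:
\begin{enumerate}
\item[(a)] If $|h(s)|\le L^{C_1}\sqrt\nu$, then $L^{-C}\nu\le V(s)\le L^C\nu$ and
\[
\bigg|\PP(\hat s\le s)-\Phi\Big(\frac{h(s)}{\sqrt{V(s)}}\Big)\bigg|\le\frac{L^C}{\sqrt\nu}.
\]
\item[(b)] If $h(s)>L^{C_1}\sqrt\nu$, then $\PP(\hat s>s)\le e^{-cL^2}$. If $h(s)<-L^{C_1}\sqrt\nu$, then $\PP(\hat s\le s)\le e^{-cL^2}$.
\end{enumerate}
\end{theorem}

The theorem needs no lower bound on the slope of $h$, and $h$ need not have a zero. This is why it remains valid at critical points.

\subsection{$l_1$ Risk Distribution: Derivation}

We first write the law of the interpolator as a weighted law of the sites, restricted to $N=m$ and $H=0$. The mean of the weight is close to the Jacobian of the scalar equations. A local limit theorem then shows that the residuals of these equations are Gaussian. Most of the work lies in making the errors proportional to the Jacobian, which can be arbitrarily small.

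The representation is a tool assembled from familiar ideas. It sums over the faces of a Gaussian polytope \cite{dt,fleury,kurpathak}, changes variables through the optimality conditions \cite{tian}, and uses independent $\chi$ radii as in the conic Steiner formula \cite{mt,gnp}. The sites are those of the cavity method and of Gordon's auxiliary problem \cite{gordon,toh}.

We write $x\prec y$, or $x=O_\prec(y)$, if $|x|\le L^{C'}y$ for an absolute $C'$. We write $x\simeq y$ if $x\prec y\prec x$. \emph{Negligible} means $O(e^{-c'L^2})$ for an absolute $c'>0$. The constant $C$ is chosen last. Thus $p$ is large, and $\nu$ exceeds any fixed power of $L$ that we need.

\subsubsection{Identities}
Let $\ell=\log s$ and $t=\log\tau$. The \emph{curve} is the graph of $t(\ell)=\log\tau(s)$. Put $P_j=\E I_j$, $q_j=1-P_j$, and
\[
A=\sum_{j=0}^p(1-I_j)u_j^2,\qquad B=\sum_{j=0}^p(1-I_j)u_jv_j,\qquad T=\sum_{j=0}^pI_ju_jv_j=H-B .
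\]
An inactive site has $u_j=-b_j$, and an active site has $v_j=\pm\tau$. For fixed $g$, the functions $Q$ and $H$ are locally Lipschitz, and away from the thresholds
\begin{equation}\label{der}
\partial_\ell Q=-2A,\qquad\partial_tQ=-2T,\qquad\partial_\ell H=A-B,\qquad\partial_tH=T-\tau^2N .
\end{equation}
Gaussian integration by parts gives $\E u_jv_j=P_j-\E u_j^2=q_j-\E v_j^2$. Hence
\begin{equation}\label{stein}
\bar H=\bar N-\bar Q=p-\bar N-b_0^2-\sum_{j\ge1}\E v_j^2 .
\end{equation}
In particular $h=\bar H$ on the curve. The $j$th term of $\Lambda$ is $\Lambda_j=\E I_jv_jg_j=\E I_ju_jv_j+\tau^2P_j$. Therefore
\[
\Lambda=\bar T+\tau^2\bar N,\qquad \partial_t\bar N=-\Lambda,\qquad \partial_t\bar H=\Lambda-2\tau^2\bar N,\qquad t'(\ell)=-(\bar A+\bar B)/\Lambda .
\]
On the curve we obtain
\begin{equation}\label{slope}
D=2\kappa(\bar A+\bar B)-2\bar B,\qquad D\Lambda=2(\tau^2m\bar A-\bar B\,\bar T).
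\end{equation}
A site $j\ge1$ contributes $-b_j\int_{-\tau}^{\tau}x\varphi(x-b_j)\,dx\le0$ to $\bar B$, and $b_j[\varphi(\tau-b_j)-\varphi(\tau+b_j)]\ge0$ to $\bar A+\bar B$. So $b_0^2\le-\bar B\le\bar A$, and
\begin{equation}\label{Dlower}
D\ge2|\bar B|\ge2b_0^2,\qquad D\ge2\min(1,\kappa)\bar A .
\end{equation}

If $\beta_0>0$, then $h$ is strictly increasing and $h(0+)=-\infty$. Its limit at infinity is $p\tau\E(|g_1|-\tau)_+$, where $\PP(|g_1|>\tau)=m/p$. Here $\tau\ge(p-m)/p$, so
\begin{equation}\label{range}
h(\infty)\ge c'm\min(1,\tau)\ge c'\nu/2 .
\end{equation}

\subsubsection{Representation of the interpolator}
Almost surely any $m$ columns are independent, and no $m+1$ columns, with any signs, lie on a hyperplane $\ip{\lambda}{\cdot}=1$. Every minimizer in \eqref{model} is supported where $|\ip{\lambda}{X_j}|=1$ for a dual optimizer $\lambda$. So the minimizer is unique for every $Y$, and hence continuous in $Y$.

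Suppose $\beta_0>0$. Then $\hat\beta$ almost surely has exactly $m$ nonzero entries, and $\lambda$ is unique. Define $d,w\in\R^{p+1}$ by $d_0=-\beta_0$, $d_j=\hat\beta_j-\beta_j$ for $j\ge1$, and $w_j=\ip{\lambda}{X_j}$. Since $\sum_jd_jX_j=0$, we have $\ip dw=0$. Let $k=p+1-m$, take independent chi variables $\chi_{m+1}$ and $\chi'_{k+1}$, and set
\[
\tilde s=|d|/\chi_{m+1},\qquad\tilde\tau=\chi'_{k+1}/|w|,\qquad\tilde g=d/\tilde s+\tilde\tau w .
\]
The sites at $(\tilde g,\tilde s,\tilde\tau)$ have $u=d/\tilde s$ and $v=\tilde\tau w$. Thus $N=m$ and $H=0$ there, the value of $Q$ is $\tilde Q=\chi_{m+1}^2$, and
\begin{equation}\label{undo}
\log\hat s=\tilde\ell+\tfrac12\log(\tilde Q/m).
\end{equation}

The variable $H$ is affine in $g_0$ with slope $-b_0$. Let $g_0^*$ be its root, and define
\[
\E[F\delta(H)]=b_0^{-1}\,\E\big[F|_{g_0=g_0^*}\,\varphi(g_0^*)\big].
\]

\begin{lemma}\label{rep}
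Let $\beta_0>0$ and $W=2(\tau^2mA+T^2)$. For every measurable $\psi\ge0$,
\[
\E\psi(\tilde g,\tilde\ell,\tilde t)=\iint\E\big[\psi(g,\ell,t)\,W\,\one\{N=m\}\,\delta(H)\big]\,d\ell\,dt .
\]
\end{lemma}

\begin{proof}
Fix a support $\cS\subset\{1,\dots,p\}$ of size $m$ and signs $\varepsilon$. Let $\cS'=\{0,\dots,p\}\setminus\cS$ and $G=X_{\cS}^{-1}X_{\cS'}$. The candidate pair with this support and these signs is
\[
d_{\cS}=G\beta_{\cS'},\qquad d_{\cS'}=-\beta_{\cS'},\qquad w_{\cS}=\varepsilon,\qquad w_{\cS'}=G^\top\varepsilon .
\]
Up to a null set, it is the optimal pair exactly when $\varepsilon_j(\beta_j+d_j)>0$ on $\cS$ and $|w_j|<1$ on $\cS'\setminus\{0\}$.

We need the joint law of $x=Ge$ and $y=G^\top f$, where $e=\beta_{\cS'}/|\beta_{\cS'}|$ and $f=\varepsilon/\sqrt m$. They share the component $z=f^\top Ge$. By orthogonal invariance, take $e$ and $f$ to be first basis vectors for the moment. Write $X_{\cS}=[M_1,M']$, let $Z_1$ be the first column of $X_{\cS'}$, and let $\theta$ be a unit normal to the columns of $M'$. Then
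\[
y=X_{\cS'}^\top\theta/\ip\theta{M_1},\qquad x=\big(z,\ (M')^+(Z_1-zM_1)\big).
\]
The components of $M_1$ and $X_{\cS'}$ along $\theta$ are independent standard normals, independent of $(M')^+M_1$ and $(M')^+Z_1$. So $x$ and $y$ are conditionally independent given $z$. Also $y$ has the Cauchy density
\[
c_k(y)=\Gamma\big(\tfrac{k+1}2\big)\big[\pi(1+|y|^2)\big]^{-(k+1)/2}.
\]
The vector $x$ has density $c_m$, because $(x,-1)$ spans the kernel of a Gaussian $m\times(m+1)$ matrix. The joint law is therefore
$c_m(x)c_k(y)c_1(z)^{-1}\delta(\ip xf-\ip ye)\,dx\,dy$. In the variables $(d_{\cS},w_{\cS'})$ it reads
\[
\frac{\Gamma(\frac{m+1}2)\Gamma(\frac{k+1}2)}{\pi^{(p+1)/2}}\;
\frac{m|\beta_{\cS'}|^2+\ip{d_{\cS}}{\varepsilon}^2}{|d|^{m+1}|w|^{k+1}}\;\delta(\ip dw).
\]

The density of $\log\chi_r$ is $2(\chi_r^2/2)^{r/2}e^{-\chi_r^2/2}/\Gamma(r/2)$. Multiply by the conditional densities of $\tilde\ell$ and $\tilde t$, and put $g=d/s+\tau w$. Since $\ip dw=0$, the result is
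\[
2(2\pi)^{-(p+1)/2}e^{-|g|^2/2}\big(m|\beta_{\cS'}|^2+\ip{d_{\cS}}{\varepsilon}^2\big)\,s^{-m-1}\tau^{k+1}\,\delta(\ip dw).
\]
The map $(d_{\cS},w_{\cS'})\mapsto g$ has Jacobian $s^{-m}\tau^k$, and $\delta(\ip dw)=(\tau/s)\delta(H)$. This leaves $W\delta(H)$ times the standard Gaussian density. The optimality conditions say that the sites have active set $\cS$ and signs $\varepsilon$. Summing over $(\cS,\varepsilon)$ proves the lemma.
\end{proof}

\begin{lemma}\label{transfer}
If $\beta_0>0$, then $\PP(\tilde g\in E,\ \tilde Q\le2m)\le2m\,\PP(g\in E)$ for every Borel set $E\subset\R^{p+1}$.
\end{lemma}

\begin{proof}
Fix $g_1,\dots,g_p$ and consider the map $(\ell,t)\mapsto(g_0^*,Q)$ on $\{N=m\}$. It is smooth wherever the active set and signs are locally constant. By \eqref{der} and $B=-T$, its absolute Jacobian is $W/b_0$.

The map is injective. Indeed, two points with the same image have the same $g$, the same $Q$, and $H=H'=0$. Then $\ip u{v'}=\ip{u'}v=|u-u'|^2/2$. On the coordinates $j\ge1$, $v/\tau$ is a subgradient of $|\cdot|_1$ at $\beta+su$, and on coordinate $0$ we have $su_0=s'u_0'$. Monotonicity of subgradients gives
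\[
0\le\ip{su-s'u'}{v/\tau-v'/\tau'}=-(s/\tau'+s'/\tau)\,|u-u'|^2/2 .
\]
So $u=u'$ and $v=v'$, which forces $s=s'$ and $\tau=\tau'$.

Now change variables to $(g_0^*,Q)$ in Lemma~\ref{rep}, and enlarge the domain to $\R\times[0,2m]$.
\end{proof}

\subsubsection{Estimates that hold for every signal}
Call $(s,\tau)$ \emph{regular} if $|\bar N-m|\le\nu/100$ and $|\bar H|\le\nu/100$. The next lemma shows that approximately solving the scalar equations already rules out degeneracy. It takes the place of any assumption on $\beta$.

\begin{lemma}\label{reg}
At a regular point, $1/(2p)\le\tau\le C'\sqrt L$, $\bar Q\le2m$, and
\[
b_0^2+\tau^2m\simeq\nu,\qquad\sum_{j\ge1}P_jq_j\simeq\nu,\qquad\Lambda\simeq\nu,\qquad\bar A\prec\nu .
\]
At a regular point of the curve, $\kappa\prec1$ and $D\simeq\bar A$.
\end{lemma}

\begin{proof}
By \eqref{stein}, $b_0^2\le\bar Q\le2m$ and $b_0^2+\tau^2\bar N\le2(p-m)$. For $j\ge1$ we have $q_j\le\tau$, which gives the lower bound on $\tau$. On active sites $\tau^2\le2g_j^2+2u_j^2$, so
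\[
\tau^2\bar N\le8L\bar N+2p\,\E[g_1^2;\,g_1^2>4L]+4m .
\]
This gives the upper bound on $\tau$, and hence $b_0^2+\tau^2m\prec\nu$. Also $\sum P_jq_j\le\min(\bar N,p-\bar N)\le2\nu$. For the lower bounds there are two cases.

\textbf{Case 1: $\tau\le1/2$.} All $P_j\ge1/2$ for $j\ge1$, so $p\le3m$ and $\sum P_jq_j\ge\nu/4$. By \eqref{stein}, $b_0^2+3\tau^2m\ge\nu/2$.

\textbf{Case 2: $\tau>1/2$.} Here $\tau^2m\ge\nu/4$. A site with $q_j\le1/10$ has $\E u_jv_j\le q_j-\tau^2P_j\le-1/8$. Every site has $\E u_jv_j\le P_j$. Let $N_1$ be the sum of $P_j$ over the sites with $q_j>1/10$. Then $\bar H\le N_1-(\bar N-N_1)/8$. Thus $N_1\ge m/10$ and $\sum P_jq_j\ge m/100$.

Next we estimate $\Lambda$. If $|b_j|\le\tau$, then $P_j\simeq\varphi(\tau-|b_j|)$ and $q_j\simeq\tau$. If $\tau<|b_j|\le L$, then $P_j\ge1/2$ and $q_j\simeq\tau\varphi(|b_j|-\tau)$; for the lower bound, integrate over an interval of length $\min(\tau,1/L)$ at the nearer threshold. So
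\begin{equation}\label{Lj}
\Lambda_j\simeq P_jq_j\qquad(|b_j|\le L).
\end{equation}
For $|b_j|>L$, the numbers $\Lambda_j$ and $b_j^2q_j$ are at most $e^{-b_j^2/4}$. Hence $\Lambda\simeq\nu$ and $\bar A\le\min\{2m,\ b_0^2+L^2(p-\bar N)+1\}\prec\nu$.

On the curve it follows that $\kappa\prec1$, so $D\prec\bar A$ by \eqref{slope}. Either $\nu\prec b_0^2$, or $\nu\prec\tau^2m$ and so $1\prec\kappa$. In both cases \eqref{Dlower} gives $\bar A\prec D$.
\end{proof}

Put $\eta=\sqrt{\nu/m}\le1$, so that $\tau\prec\eta$ at regular points. Define
\[
\xi_j=(I_j,\ u_jv_j,\ \eta u_j^2),\qquad\xi=\sum_{j=0}^p\xi_j=(N,H,\eta Q),\qquad\Sigma=\operatorname{Cov}\xi .
\]
Large coefficients are accounted for by
\[
\omega(\ell)=\sum_{j\ge1}e^{-b_j^2/4}\one\{|b_j|>L\},\qquad A^+=\bar A+\omega .
\]
Both $\omega$ and $\int_\R\omega\,d\ell\le p\int_L^\infty e^{-b^2/4}\,db/b$ are negligible.

\begin{lemma}\label{slow}
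Let $F$ be one of $\bar A,\bar B,\bar T,\tau^2\bar N,\Lambda$, or an entry of $\Sigma$. At regular points, $\partial_\ell F\prec A^+$ and $\partial_tF\prec\nu$. Moreover $\partial_t\bar A\prec A^+$.
\end{lemma}

\begin{proof}
Site $0$ contributes $0$ or $\pm b_0^2$, and satisfies the bounds. Fix $j\ge1$ and drop the index from $b,I,u,v$. Since $|\E\xi_j|\prec1$, it suffices to differentiate $\E f(I,u,v)$ in the following cases: $f$ is an entry of $\xi_j$, a product of two entries, $Iv^2$, $(1-I)u^2$ or $(1-I)uv$. Each such $f$ is a polynomial that is even in $(u,v)$. Put $f_*(x)=f(1,-b,x)-f(0,-b,x)$. Differentiating the three Gaussian integrals that make up $\E f$ gives
\begin{align*}
\partial_b\E f&=\big[f_*(x)\varphi(x-b)\big]_{x=-\tau}^{x=\tau}+\int_{-\tau}^\tau(\partial_v-\partial_u)f(0,-b,x)\,\varphi(x-b)\,dx,\\
\partial_t\E f&=-\tau\sum_\pm f_*(\pm\tau)\varphi(\tau\mp b)+\E\big[Iv(\partial_v-\partial_u)f\big].
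\end{align*}

The first line equals $\int_{-\tau}^\tau f_1(b,x)\varphi(x-b)\,dx$ for a polynomial $f_1$ that is odd in $(b,x)$. The difference $f_1(b,x)-f_1(0,x)$ is divisible by $b$. For the odd function $f_1(0,x)$ we use
$|\varphi(x-b)-\varphi(x+b)|\le|bx|\,[\varphi(x-b)+\varphi(x+b)]$. Hence
\[
|\partial_\ell\E f|=|b\,\partial_b\E f|\le C'(1+|b|+\tau)^{C'}b^2q_j .
\]
The sum over $j$ is $O_\prec(A^+)$.

In the second line, the boundary term is $O_\prec(\Lambda_j)$ if $|b|\le L$, and is negligible otherwise. The operator $v(\partial_v-\partial_u)$ sends $uv$, $u^2$, $v^2$ to $uv-v^2$, $-2uv$, $2v^2$. If $f$ has degree at most two in $(u,v)$, the last term is therefore $O(\Lambda_j+\tau^2P_j)$, because $\E Iuv=\Lambda_j-\tau^2P_j$. If $f$ has degree four, each resulting monomial has at least two factors from $\{v,\eta\}$. Since $|u|\le|g_j|+\tau$, the last term is then $O_\prec(\eta^2P_j)$ up to a negligible error. These bounds sum to $O_\prec(\nu)$.

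Finally, $\partial_t\bar A=\sum_{j\ge1}b_j^2\Lambda_j\prec A^+$ by \eqref{Lj}.
\end{proof}

\subsubsection{A weighted local limit theorem}
Let $\varphi_\Sigma$ be the density of $N(0,\Sigma)$ on $\R^3$.

\begin{lemma}\label{llt}
At a regular point, all eigenvalues of $\Sigma$ are $\simeq\nu$. The measure $\PP(N=m,\,(H,\eta Q)\in\cdot\,)$ has a bounded continuous density $f$, and uniformly in $z\in\R^2$,
\[
f(z)=\varphi_\Sigma\big((m,z)-\bar\xi\big)+O_\prec(\nu^{-2}).
\]
Let $F$ be a square integrable function of one $g_j$ with $j\ge1$. Then $\E[F;\,N=m,\,(H,\eta Q)\in\cdot\,]$ has a bounded continuous density $f_F$, and
\[
f_F-(\E F)f\prec\nu^{-2}\,\E\big[|F-F'|\,|\xi_j-\xi_j'|\big],
\]
where primes refer to an independent copy of $g_j$.
\end{lemma}

\begin{proof}
The bounds $|u_j|\le|g_j|+\tau$ and $|v_j|\le\tau\prec\eta$ give
\begin{equation}\label{mom}
\sum_{j\ge1}\E|\xi_j-\E\xi_j|^r\prec1+\sum_{j\ge1}P_jq_j+\eta^2\bar Q\prec\nu\qquad(r=2,3).
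\end{equation}
Site $0$ is Gaussian, with covariance $\operatorname{diag}(0,b_0^2,0)$. This bounds $\Sigma$ from above.

Let $\psi_j(\theta)=\E e^{i\ip\theta{\xi_j}}$ for $\theta=(\theta_1,\theta')\in[-\pi,\pi]\times\R^2$, where $\theta'=(\theta_2,\theta_3)$. We use two facts about $a\in\R^2$ and intervals $J\subset[0,1]$:
\begin{equation}\label{vdc}
\Big|\int_Je^{i(a_1x+a_2x^2)}dx\Big|\le C'|a|^{-1/2},\qquad
1-\Big|\int_0^1e^{i(a_1x+a_2x^2)}dx\Big|\ge c'\min(1,|a|^2).
\end{equation}
The first is van der Corput's estimate. The second follows from the first, a Taylor expansion at $a=0$, and compactness.

\emph{Decay away from the origin.} Let $j\ge1$, and by symmetry assume $b_j\ge0$. Put $g_*=(\tau-b_j)_+$. On the interval $g_*<g_j<g_*+1/L$ the site is active, with $u_j=g_j-\tau$ and $v_j=\tau$, and the density of $g_j$ is at least $c'P_j$. Rescale this interval to $[0,1]$. The phase then has coefficients
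\[
a_1=\big(\tau\theta_2+2\eta\theta_3(g_*-\tau)\big)/L,\qquad a_2=\eta\theta_3/L^2 .
\]
By \eqref{vdc}, $P_j\min(1,\tau^2\theta_2^2+\eta^2\theta_3^2)\prec1-|\psi_j|$. Summing and using $b_0^2+\tau^2m\simeq\nu$, we get
\[
\nu\min(1,|\theta'|^2)\prec b_0^2\theta_2^2+\sum_{j\ge1}(1-|\psi_j|).
\]
Now suppose $|\theta'|\le|\theta_1|/(8L^2)$ and $|b_j|\le L$. The phase is within $|\theta_1|/4$ of $0$ when the site is inactive, and within $|\theta_1|/4$ of $\theta_1$ on the interval above. So $1-|\psi_j|\ge c'\theta_1^2\min(q_j,P_j/L)$, and Lemma~\ref{reg} gives $\nu\theta_1^2\prec\sum_{j\ge1}(1-|\psi_j|)$. Together, the two estimates give, for all $\theta$,
\begin{equation}\label{cf}
\prod_{j=0}^p|\psi_j(\theta)|\le\exp\Big(-\frac{b_0^2\theta_2^2}2-\sum_{j\ge1}(1-|\psi_j|)\Big)\le\exp\big(-L^{-C'}\nu\min(1,|\theta|^2)\big).
\end{equation}
Letting $\theta\to0$ bounds $\Sigma$ from below.

\emph{Integrability.} Apply the first bound in \eqref{vdc} on unit intervals, and integrate by parts against $\varphi$. Since $\tau,\eta\ge1/(2p)$, this gives $|\E I_je^{i\ip\theta{\xi_j}}|\le p^{C'}|\theta'|^{-1/2}$. Restrict the law of $\xi$ to $\{N\ge7\}$, and decompose it according to the first seven active sites. Its Fourier transform is then at most $p^{C'}|\theta'|^{-7/2}$ in modulus. The transform differs from $\prod\psi_j$ by at most $\PP(N<7)\le e^{-c'm}$.

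Take the smaller of these two bounds, using \eqref{cf}. For a large $C''$, the modulus of the transform has negligible integral against $1+|\theta|$ over $|\theta|>L^{C''}/\sqrt\nu$. The same holds for the transform of $N(\bar\xi,\Sigma)$.

\emph{Inversion.} On the remaining ball, replace the factors $\psi_j$ one at a time by Gaussian factors with the same two moments. By \eqref{mom} the total error is $O_\prec(\nu|\theta|^3)=O_\prec(\nu^{-1/2})$. The ball has volume $O_\prec(\nu^{-3/2})$. Fourier inversion gives the estimate for $f$.

If site $j$ is removed, the bounds on the modulus of the transform change only by a constant factor. Inversion gives a density $f^{(j)}$ for $\xi-\xi_j$ on $\{m-1,m\}\times\R^2$. Integrating $|\theta|$ against the transform shows that $f^{(j)}$ is Lipschitz in all three variables, with constant $O_\prec(\nu^{-2})$. Finally,
\[
f_F(z)-(\E F)f(z)=\operatorname{Cov}\big(F,\ f^{(j)}((m,z)-\xi_j)\big).
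\]
Writing this covariance with an independent copy gives the last claim.
\end{proof}

\subsubsection{Proof of Theorem \ref{main}}
Assume $\beta_0>0$ until Step 6. Put $R_0=L^{C_0}\sqrt\nu$ and $R=L^{C_1}\sqrt\nu$. We choose $C_0$ large compared with the exponents in the lemmas, then $C_1$ large compared with $C_0$, and then $C$.

\medskip\noindent\textbf{Step 1: the coefficients are nearly constant.}
Let $J=\{\ell:|h(e^\ell)|\le2R\}$. By \eqref{range}, $h$ maps this interval onto $[-2R,2R]$. Write $\Lambda(\ell)$ for the value of $\Lambda$ on the curve, and define
\[
\mathcal T=\{(\ell,t):\ \ell\in J,\ \Lambda(\ell)\,|t-t(\ell)|\le R_0\},\qquad D^+=D+\omega .
\]
The curve is regular over $J$, so $|t-t(\ell)|\prec\nu^{-1/2}$ on $\mathcal T$. At regular points $\partial_t\bar N,\partial_t\bar H\prec\nu$. By continuity all of $\mathcal T$ is regular.

The bound $\partial_t\bar A\prec A^+$, Gronwall's inequality and Lemma~\ref{reg} give $A^+\prec D^+$ on $\mathcal T$. Also $t'(\ell)\prec D^+/\nu$. The interval $J$ may be very long, but
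\begin{equation}\label{total}
\int_JD^+\,d\ell\le4R+1\prec\sqrt\nu .
\end{equation}
Integrate Lemma~\ref{slow} along the curve and then in $t$. Every $F$ in that lemma varies by $O_\prec(\sqrt\nu)$ over $\mathcal T$. Consequently, over $J$,
\begin{equation}\label{flat}
\kappa\text{ varies by }O_\prec(\nu^{-1/2}),\qquad D\text{ and }V\text{ vary by }O_\prec(\sqrt\nu).
\end{equation}
For $V$, put $\vartheta=D/(2m)$. Then $V$ is the quadratic form $\Sigma$ evaluated at $(2\kappa-1-\vartheta,\ \vartheta-1,\ \vartheta/\eta)$. This vector varies by $O_\prec(\nu^{-1/2})$, and its length lies between $1/2$ and $O_\prec(1)$. In particular $V\simeq\nu$.

\medskip\noindent\textbf{Step 2: a lower bound for the density.}
Fix $(\ell,t)\in\mathcal T$ and let $T_0=-\bar B(\ell,t(\ell))$. By \eqref{Dlower}, $0\le T_0\le D/2$. We have
\[
W\ge W^\circ:=2(\tau^2mA+2T_0T-T_0^2),
\]
and $W^\circ$ is a constant plus a sum of functions of single sites $j\ge1$.

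On the curve $\bar T=T_0+h$, so $\bar T=T_0+O_\prec(\sqrt\nu)$ at $(\ell,t)$. Moving from $t(\ell)$ to $t$ changes $\tau^2m\bar A$ by $O_\prec(\sqrt\nu D^+)$. By \eqref{slope},
\[
\E W^\circ=D\Lambda(\ell)+O_\prec(\sqrt\nu\,D^+).
\]
Let $A_j$ and $T_j$, for $j\ge1$, be the terms of $A$ and $T$. Then
\[
\sum_{j\ge1}\E|A_j-A_j'|\,|\xi_j-\xi_j'|\prec A^+,\qquad
\sum_{j\ge1}\E|T_j-T_j'|\,|\xi_j-\xi_j'|\prec(\tau^2\bar Q\,\nu)^{1/2}\prec\nu .
\]
The first bound uses $A_j=b_j^2(1-I_j)$ and $|\xi_j|\le\tau|b_j|+b_j^2$ on inactive sites. The second uses Cauchy--Schwarz and \eqref{mom}. Since $\tau^2m\prec\nu$ and $f\prec\nu^{-3/2}$, Lemma~\ref{llt} and linearity give
\begin{equation}\label{dens}
f_{W^\circ}(0,z)=D\Lambda(\ell)\,\varphi_\Sigma\big((m,0,z)-\bar\xi\big)+O_\prec(D^+/\nu),\qquad z\in\R .
\end{equation}

For continuous $\psi$ of compact support,
\[
\E[W^\circ\psi(\eta Q)\one\{N=m\}\delta(H)]=\int\psi(z)f_{W^\circ}(0,z)\,dz .
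\]
Indeed, both sides are the value at $H=0$ of a continuous density of the same signed measure. By Lemma~\ref{rep}, the law of $(\tilde\ell,\tilde t,\eta\tilde Q)$ therefore dominates the signed measure with density \eqref{dens} on $\mathcal T\times\R$.

\medskip\noindent\textbf{Step 3: the residuals are Gaussian.}
Fix $s$ with $\log s\in J$. In this step and the next, $\kappa$, $\vartheta$ and $V$ denote their values at $s$, and $\Sigma_0$ is the value of $\Sigma$ at $(s,\tau(s))$. Change variables from $(\ell,t,z)$ to
\[
U=\big(h(e^\ell),\ \Lambda(\ell)(t-t(\ell)),\ z-\eta m\big).
\]
This map is injective and has Jacobian $D\Lambda(\ell)$. By Step 1, on $\mathcal T$,
\[
\bar N=m-U_2+O_\prec(1),\qquad\bar H=U_1-(2\kappa-1)U_2+O_\prec(1).
\]
With $\bar Q=\bar N-\bar H$, this gives $(m,0,z)-\bar\xi=MU+O_\prec(1)$, where
\[
MU=\big(U_2,\ \ (2\kappa-1)U_2-U_1,\ \ U_3+\eta U_1+2\eta(1-\kappa)U_2\big),\qquad|\det M|=1 .
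\]
Also $\Sigma=\Sigma_0+O_\prec(\sqrt\nu)$. So the Gaussian factor in \eqref{dens} is $\varphi_{\Sigma_0}(MU)+O_\prec(\nu^{-2})$. The new error in \eqref{dens} is again $O_\prec(D^+/\nu)$.

Integrate this error over the box $|U|_\infty\le R_0$. The ranges of $t$ and $z$ have lengths $O_\prec(\nu^{-1/2})$ and $O_\prec(\nu^{1/2})$. By \eqref{total}, the integral is $O_\prec(\nu^{-1/2})$.

Let $\Xi\sim N(0,\Sigma_0)$. By the choice of $C_0$, the vector $M^{-1}\Xi$ leaves the box with negligible probability. Thus the law of $\tilde U=U(\tilde\ell,\tilde t,\eta\tilde Q)$ dominates the law of $M^{-1}\Xi$ minus a measure of mass $O_\prec(\nu^{-1/2})$. Both laws have mass one, so
\begin{equation}\label{tv}
d_{TV}(\tilde U,M^{-1}\Xi)\prec\nu^{-1/2}.
\end{equation}

\medskip\noindent\textbf{Step 4: removing the random radius.}
Suppose $\tilde U$ lies in the box. By \eqref{undo},
\[
\log\hat s-\tilde\ell=\tilde U_3/(2\eta m)+O_\prec(1/m),\qquad|\log\hat s-\tilde\ell|\le R_0/\sqrt{m\nu}.
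\]
Since $D\prec\nu$ at regular points, the choice of $C_1$ keeps the segment from $\tilde\ell$ to $\log\hat s$ inside $J$. By \eqref{flat},
\[
h(\hat s)=\tilde U_1+(\vartheta/\eta)\tilde U_3+O_\prec(1).
\]
At $U=M^{-1}\Xi$, this linear form equals $(2\kappa-1)\Xi_1-\Xi_2+\vartheta(\Xi_3/\eta+\Xi_2-\Xi_1)$, which is $N(0,V)$ by \eqref{defs}. Now $\{\hat s\le s\}=\{h(\hat s)\le h(s)\}$ and $V\simeq\nu$. So \eqref{tv} proves (a), for all $s$ with $|h(s)|\le2R$.

\medskip\noindent\textbf{Step 5: the tails.}
We claim that, outside a set of $g$ of negligible probability, $\max_j|g_j|\le L$ and, for all $s>0$ and $\tau\le2L$,
\begin{equation}\label{conc}
N-\bar N\prec1+\min(\bar N,p-\bar N)^{1/2},\qquad Q-\bar Q\prec1+\bar Q^{1/2},\qquad H-\bar H\prec1+b_0+\tau\bar Q^{1/2}.
\end{equation}
Site $0$ contributes only $-b_0g_0$, to the last difference. For the other sites and fixed $(s,\tau)$, truncate at $|g_j|\le L$ and apply Bernstein's inequality.

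For uniformity, clip each $b_j$, $j\ge1$, to $[-L^2,L^2]$. This leaves $(I_j,u_j,v_j)$ unchanged when $|g_j|\le L$, and changes the means negligibly. As $s$ varies, the clipped vector traces a curve of length at most $pL^2$. Take a $p^{-5}$-net of this curve and of the range of $\tau$. It has polynomial size, so a union bound applies. The quantities $u_j$, $v_j$ and $P_j$ are Lipschitz in $(b_j,\tau)$, and $N$ lies between its values at nearby net points with smaller and larger $\tau$. This proves the claim.

By Lemma~\ref{transfer} and the $\chi^2$ tail bound, outside an event of negligible probability, $|\tilde Q-m|\le L\sqrt m$ and $\tilde g$ satisfies the claim. Some active site then has $u_j^2\le2$, so $\tilde\tau\le2L$. Apply \eqref{conc} at $(\tilde s,\tilde\tau)$, where $N=m$ and $H=0$. With $x^2=b_0^2+\tau^2m$, we get
\[
\bar N-m\prec\sqrt\nu,\qquad\bar Q\prec m,\qquad\bar H\prec1+x,\qquad x^2\prec m .
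\]
Equation \eqref{stein} gives $x^2\prec p-m+x$. Hence $x^2\prec\nu$ and $\bar H\prec\sqrt\nu$.

Move $t$ from $\tilde t$ to $t(\tilde\ell)$. Then $\bar N$ moves monotonically to $m$, and $d\bar H/d\bar N\prec1$ while the point is regular. So it stays regular, and $h(\tilde s)\prec\sqrt\nu$. Finally $\log\hat s-\tilde\ell\prec m^{-1/2}$, and $D\prec\nu$ at regular points, so $h(\hat s)\prec\sqrt\nu$. No exponent in this step depends on $C_1$. We may therefore assume $|h(\hat s)|\le R/2$, which proves (b) with $R/2$ in place of $R$.

\medskip\noindent\textbf{Step 6: no noise.}
Let $\beta_0\downarrow0$ with the columns fixed. The minimizer is continuous in $Y$, so $\hat s$ converges almost surely. The functions $h$ and $V$ are jointly continuous in $s>0$ and $\beta_0\ge0$. Steps 4 and 5 are uniform in $\beta_0$, and leave a factor $2$ of room in the conditions on $h$. Their conclusions pass to the limit at continuity points of the law of $\hat s$, and then to all $s>0$ by right continuity. \qed

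\subsection{Regimes of the Risk Curve: Formulae}

\subsubsection{Gaussian fluctuations}

\begin{corollary}\label{clt}
In the setting of Theorem~\ref{main}, suppose $h(s_*)=0$ and $D_*=D(s_*)>0$. Then, for an absolute $C'$,
\[
\sup_x\Big|\PP\Big(D_*\log(\hat s/s_*)\le x\sqrt{V(s_*)}\Big)-\Phi(x)\Big|\le L^{C'}\frac{\sqrt\nu}{D_*}.
\]
If $\beta_0>0$, then $s_*$ exists, is unique, and satisfies $D_*\ge2\beta_0^2/s_*^2$.
\end{corollary}

Consider MiSpaR with fixed $\alpha,\rho,\sigma$ and $\mu>1$, and with positive limiting effective noise. By the law of large numbers and monotonicity, $s_*$ tends to the solution $\sigma_\xi$ of \cite{mitra,liwei}, and $D_*$ has order $n$. Given the coefficients, the corollary is then a central limit theorem with rate $n^{-1/2}$ up to logarithms. At the two ends of the curve the variance takes a simple form.

\begin{corollary}\label{ends}
Let $\beta_0>0$, $m\to\infty$, and $\nu\ge L^{C'}$ for a sufficiently large absolute $C'$. Below, $Z_m$ converges in law to $N(0,1)$.

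\textbf{Case 1: $\mu\downarrow1$.} If $\sum_{j\ge1}\beta_j^2=O(\beta_0^2)$, then
\[
\frac{m\hat s^2}{\beta_0^2}=\Big[\frac1{\mu-1}+\frac\pi2+O(\mu-1)\Big]\exp\Big(\sqrt{\frac2{p-m}}\;Z_m\Big),
\]
where the bracket is the deterministic number $ms_*^2/\beta_0^2$.

\textbf{Case 2: $\mu\to\infty$.} If $o(m/\log^4\mu)$ of the coefficients $\beta_1,\dots,\beta_p$ are nonzero, then
\[
\sum_{j=1}^p(\hat\beta_j-\beta_j)^2=(ms_*^2-\beta_0^2)\Big(1+\sqrt{\frac3m}\;Z_m\Big),\qquad ms_*^2-\beta_0^2\sim\frac{\beta_0^2}{\log\mu}.
\]
\end{corollary}

For the $l_2$ penalty, the formula of \cite{mitra} gives the bracket of Case 1 with $1$ in place of $\pi/2$. The two curves have the same pole and differ in the constant term.

\subsubsection{The recovery transition}
We return to MiSpaR. Assume $\pi([-x,x])\sim\pi_0x^\gamma$ as $x\downarrow0$, with $\pi_0,\gamma>0$. That the exponents depend on $\gamma$ was predicted in \cite{rms}. Let $g\sim N(0,1)$, $r(\tau)=\E(|g|-\tau)_+^2$ and $n'=\min(n,p)$. Measure the distance from the transition by
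\[
\Delta=\frac{m-\min_{\tau\ge0}\Psi(\tau)}n,\qquad\Psi(\tau)=\rho n'(1+\tau^2)+(p-\rho n')r(\tau).
\]
Suppose $p/n\to a\in[1,\infty)$. Let $\tau_c>0$ minimize $\rho(1+\tau^2)+(a-\rho)r(\tau)$. Put $r_c=r(\tau_c)$, $\zeta=1+\tau_c^2-r_c$, and
\[
K=2\pi_0\int_0^\infty x^{1+\gamma}\,\PP(|x+g|\le\tau_c)\,dx,\qquad\Omega^2=(a-\rho)r_c\zeta+\rho(1-\rho)\zeta^2 .
\]
For $\pi=N(0,1)$ we have $\gamma=1$ and $K=\frac23\sqrt{2/\pi}\;\tau_c(3+\tau_c^2)$.

\begin{theorem}\label{crit}
Let $n\to\infty$, with $p/n\to a\ge1$, $\Delta\to0$ and $\sigma\to0$ at arbitrary rates. Let $Z\sim N(0,1)$ be independent of $\sigma_e$, and let $S$ be the positive solution of
\begin{equation}\label{state}
\frac{\sigma_e^2}{S^2}-\rho KS^\gamma=\Delta+\frac{\Omega Z}{\sqrt n},
\end{equation}
with $S=0$ if there is none. For every $\epsilon>0$, uniformly in $s\ge0$,
\begin{equation}\label{sandwich}
\PP\big(S\le s/(1+\epsilon)\big)-o(1)\le\PP(\hat s\le s)\le\PP\big(S\le(1+\epsilon)s\big)+o(1).
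\end{equation}
Moreover, if $\theta_n^\gamma=|\Delta|+n^{-1/2}+(\E\sigma_e^2)^{\gamma/(2+\gamma)}$, then
\[
GE=\frac\alpha\rho\,\E S^2+o(\theta_n^2).
\]
\end{theorem}

Take $\pi=N(0,1)$ and $\sigma=0$, and let $\alpha_c=\min_\tau[\rho(1+\tau^2)+(1-\rho)r(\tau)]$.

\textbf{Case 1: $\alpha>\alpha_c$ fixed, $\mu\to\mu_c$.} Here $\mu_c>1/\alpha$ is the root of $\Delta=0$, as in Eq.~(19) of \cite{mitra}. If $\sqrt n(\mu-\mu_c)$ is bounded below, then
\begin{equation}\label{quad}
GE\sim\frac\alpha{\rho^3K^2}\,\E\Big(\alpha r_c(\mu-\mu_c)+\frac{\Omega Z}{\sqrt n}\Big)_+^2 .
\end{equation}
This is the predicted quadratic rise, rounded on the scale $n^{-1/2}$.

\textbf{Case 2: $m=\alpha_cn+O(\sqrt n)$, $p=n-j$.} If $1\le j=o(n)$, then
\begin{equation}\label{twothirds}
GE\sim\frac{\alpha_c}\rho\;\frac{\E(\beta_1^2+\dots+\beta_j^2)^{2/3}}{(\rho Kn)^{2/3}}.
\end{equation}
When $j\to\infty$ this becomes $(\alpha_c/\rho)\,(j/(Kn))^{2/3}$, the predicted $2/3$ law. The formula remains valid down to $j=1$, whereas GE has order $1/n$ at $j=0$.

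\subsection{Regimes of the Risk Curve: Derivation}

\begin{proof}[Proof of Corollary \ref{clt}]
The last assertion follows from \eqref{Dlower} and \eqref{range}. The deterministic estimate \eqref{flat} also holds when $\beta_0=0$. We may assume that $D_*/\sqrt\nu$ exceeds a large power of $L$, since otherwise there is nothing to prove. Then $D\ge D_*/2$ on $J$, and there
\[
h(s)=D_*\log(s/s_*)+O_\prec(\nu/D_*),\qquad V(s)=V(s_*)\big(1+O_\prec(\nu^{-1/2})\big).
\]
Since $D_*\prec\nu$, Theorem~\ref{main}(a) gives the bound for $|x|\le L$. Monotonicity extends it to all $x$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{ends}]
We evaluate \eqref{defs} at $s_*$ and apply Corollary~\ref{clt}. Recall that $\vartheta=D/(2m)$.

\textbf{Case 1.} Here $\nu=p-m$. By \eqref{stein}, $b_0^2=\nu-\sum_{j\ge1}\E v_j^2$, so $\sum_{j\ge1}b_j^2=O(\nu)$. For $j\ge1$ the ratio $q_j/\PP(|g|\le\tau)$ lies in $[1-b_j^2/2,1]$, and these $q_j$ sum to $\nu$. Also $m\tau^2\le\sum_{j\ge1}\E v_j^2\le p\tau^2$. Therefore
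\[
\tau=\sqrt{\frac\pi2}\,\frac\nu p\big(1+O(\nu/p)\big),\qquad b_0^2=\nu-\frac{\pi\nu^2}{2p}+O(\nu^3/p^2).
\]
This gives the bracket, which equals $m/b_0^2$.

Next, $\bar A=b_0^2+O(\tau\nu)$ and $\Lambda\ge\bar T=-\bar B\ge b_0^2$. So $\kappa\to0$, $D_*\sim2\nu$ and $\vartheta\sim\nu/m$. In $V$, the count $N$ contributes $\sum P_jq_j\sim\nu$, and site $0$ contributes $b_0^2\sim\nu$, up to factors tending to one. The remaining terms have variance $O(\tau^2m+\vartheta^2p)=o(\nu)$. Thus $V\sim2\nu$, and the variance in the normal approximation of $\log\hat s^2$ is $4V/D_*^2\sim2/\nu$.

\textbf{Case 2.} Let $k$ be the number of nonzero coefficients among $\beta_1,\dots,\beta_p$. The equation $\bar N=m$ gives $(p-k)\PP(|g|>\tau)=m-O(k)$, so $\tau^2\sim2\log\mu$. These $k$ sites contribute $O(k\tau^2)=o(m/\tau^6)$ to $\bar Q,\bar T,\bar A,\bar B$, and $O(k\tau^4)=o(m/\tau^4)$ to the variances.

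At a site with $\beta_j=0$, conditioned to be active, $u_jv_j=\tau|u_j|$ converges with all moments to a standard exponential variable $E$. Hence $\bar T\sim m$, and
\[
m-b_0^2\sim\frac{2m}{\tau^2},\qquad\kappa=1-\frac{1+o(1)}{\tau^2},\qquad\vartheta=1-\frac{2+o(1)}{\tau^2}.
\]
The coefficients of $N$, $H$, $Q$ in \eqref{defs} are thus $o(\tau^{-2})$, $-(2+o(1))\tau^{-2}$ and $1+o(1)$. Adding the contribution of site $0$, we find
\[
V\sim\frac m{\tau^4}\big[\E(E^2-2E)^2+4\big]=\frac{12m}{\tau^4},\qquad D_*\sim2m .
\]
So $\tau^2\sqrt{m/12}\,(\hat s^2/s_*^2-1)$ tends in law to $N(0,1)$. The claim follows from $ms_*^2-\beta_0^2\sim2ms_*^2/\tau^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{crit}]
Constants may now depend on $\rho$, $\pi$ and $a$. Let $\tau_n$ minimize $\Psi$, so that $\tau_n\to\tau_c$. The identity $r(\tau)=\PP(|g|>\tau)-\tau\E(|g|-\tau)_+$ and the equation $\Psi'(\tau_n)=0$ give
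\begin{equation}\label{stat}
m-n\Delta=\Psi(\tau_n)=\rho n'+(p-\rho n')\PP(|g|>\tau_n).
\end{equation}
In particular $\nu$ has order $n$. Note that $\sigma_e$ is independent of the fitted coefficients and tends to zero in probability.

\emph{Expansion of $h$.} Let $k\sim\mathrm{Bin}(n',\rho)$ count the nonzero coefficients among $\beta_1,\dots,\beta_p$. Put
\[
G(x)=\frac1n\#\{1\le j\le n':0<|\beta_j|\le x\},\qquad e(s)=\int_0^\infty|G(xs)-\E G(xs)|\,e^{-x^2/4}dx .
\]
We have $\E G(x)\le C'x^\gamma$ for all $x$. Binomial moment bounds then give, for every fixed $l\ge2$,
\begin{equation}\label{emom}
\|e(s)\|_{L^l}\le C_l\big(\sqrt{s^\gamma/n}+1/n\big),\qquad\|k-\rho n'\|_{L^l}\le C_l\sqrt n .
\end{equation}
Write $q(x,\tau)=\PP(|x+g|\le\tau)$. As a function of $b\ge0$, the site risk $\E u^2$ has derivative $2b\,q(b,\tau)$ and limit $1+\tau^2$. Therefore
\begin{align*}
\bar N&=k+(p-k)\PP(|g|>\tau)-n\int_0^\infty G(xs)\,|\partial_xq(x,\tau)|\,dx,\\
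\bar Q&=\frac{n\sigma_e^2}{s^2}+\Psi(\tau)+(k-\rho n')\big(1+\tau^2-r(\tau)\big)-n\int_0^\infty G(xs)\,2x\,q(x,\tau)\,dx .
\end{align*}
Let $\mathcal R=|\Delta|+s^\gamma+|k-\rho n'|/n+e(s)$, and suppose it is small. By \eqref{stat}, $\bar N(s,\tau_n)=m+O(n\mathcal R)$. The sites with $\beta_j=0$ give $\partial_\tau\bar N\le-c'n$ near $\tau_c$. Thus $\tau(s)=\tau_n+O(\mathcal R)$ and $\Psi(\tau(s))=\Psi(\tau_n)+O(n\mathcal R^2)$.

Put $F(s)=\Delta+\rho Ks^\gamma-\sigma_e^2/s^2$. By dominated convergence, for each $\delta>0$,
\begin{equation}\label{expand}
\Big|\frac{h(s)}n-F(s)+\zeta\,\frac{k-\rho n'}n\Big|\le\delta\mathcal R+C'e(s)
\end{equation}
once $n$ is large and $\mathcal R$ is small.

\emph{The distribution.} Condition on $\sigma_e$, and treat it as a deterministic sequence tending to zero. First let $0<s=s_n\to0$. On the event $|h(s)|\le R$, \eqref{expand} gives $b_0^2=o_P(n)$. The nonzero $|b_j|$ tend to infinity in probability. So $\bar A$, $\bar B$ and $\bar T=h-\bar B$ are $o_P(n)$, and hence $\kappa\to1$ and $\vartheta\to0$. On this event, in probability,
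\[
\frac Vn\to\rho\tau_c^2+(a-\rho)\Var\big[\one\{|g|>\tau_c\}-\tau_c(|g|-\tau_c)_+\big]=(a-\rho)r_c\zeta .
\]
The equality uses the stationarity condition $\rho\tau_c=(a-\rho)\E(|g|-\tau_c)_+$. The two parts of Theorem~\ref{main} now give
\[
\PP(\hat s\le s\mid\beta)=\Phi\Big(h(s)\big/\sqrt{n(a-\rho)r_c\zeta}\Big)+o_P(1).
\]

By \eqref{emom}, the error in \eqref{expand} is $o_P(|\Delta|+s^\gamma+n^{-1/2})$. For $s'=(1+\epsilon)^{\pm1}s$ we have $|F(s')-F(s)|\ge c_\epsilon(s^\gamma+\sigma_e^2/s^2)$, and so
\[
|\Delta|+s^\gamma\le|F(s')|+C_\epsilon|F(s')-F(s)| .
\]
Thus the error is absorbed by replacing $F(s)$ with $(1+o_P(1))F(s')+o_P(n^{-1/2})$. We use the larger $s'$ for the upper bound and the smaller for the lower bound. Now average over $k$ by the central limit theorem, which adds $\rho(1-\rho)\zeta^2$ to the variance. Since $\PP(S\le s')=\Phi(\sqrt nF(s')/\Omega)$, this proves \eqref{sandwich} along every positive sequence $s_n\to0$.

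Taking $s_n\to0$ slowly shows that $\hat s\to0$ in probability, as does $S$. This gives uniformity over $s>0$, and right continuity covers $s=0$.

\emph{The mean.} Let $\Theta^\gamma=|\Delta|+n^{-1/2}+\sigma_e^{2\gamma/(2+\gamma)}$. By Minkowski's inequality, $\Theta/\theta_n$ is bounded in every $L^l$. Take $C'\Theta\le s\le s_0$, with $C'$ large and $s_0$ a small constant, and put $y=\sqrt n\,s^\gamma$. By \eqref{emom} and \eqref{expand}, outside an event of probability $C_ly^{-l}$, $\mathcal R$ is small and $h(s)\ge c'\sqrt n\,y$.

If also $h(s)\le R$, then $y$ is at most a power of $L$. Moreover $\tau$, $\kappa$, $\vartheta$ and $b_0^2/n$ are bounded, so $V\le C'n$, and we apply Theorem~\ref{main}(a). If $h(s)>R$, we apply part (b). Together these give
\[
\PP(\hat s>s\mid\sigma_e)\le C_l(\sqrt n\,s^\gamma)^{-l}\qquad(C'\Theta\le s\le s_0).
\]
Since $\|\sigma_e^2-\E\sigma_e^2\|_{L^l}\le C_l/\sqrt n$, it follows that $\PP(\hat s>s_0)$ decays faster than any power of $n$.

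For larger errors, let $X=[X_1,\dots,X_p]$. Comparison with a feasible point gives $|\hat\beta|_1\le\sum_{j=1}^p|\beta_j|+\sqrt p\,\beta_0|X^+X_0|$. Here $|X^+X_0|^2$ has the law of a ratio $\chi_m^2/\chi_{p-m+1}^2$ of independent variables. So $\E\hat s^8\le n^{C'}$, and therefore $\hat s/\theta_n$ is bounded in $L^4$.

As a function of $S^\gamma$, the left side of \eqref{state} has slope at most $-\rho K$. Hence
\begin{equation}\label{root}
\Big|S^\gamma-\Big(\frac{\sigma_e^2}{\rho K}\Big)^{\gamma/(2+\gamma)}\Big|\le\frac{|\Delta+\Omega Z/\sqrt n|}{\rho K},
\end{equation}
and $S/\theta_n$ is also bounded in $L^4$. By \eqref{sandwich}, the two rescaled variables have the same limit laws along subsequences. Uniform integrability gives $\E\hat s^2=\E S^2+o(\theta_n^2)$, as required.
\end{proof}

For \eqref{quad}, note that $\sigma_e=0$, and that the envelope theorem gives $\Delta=-(1+o(1))\alpha r_c(\mu-\mu_c)$. For \eqref{twothirds}, note that $\Delta=O(n^{-1/2}+j/n)=o((j/n)^{1/3})$, and use \eqref{root}. In both cases $\E S^2$ has order $\theta_n^2$, so the error term in Theorem~\ref{crit} is of lower order.

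\end{document}
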